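# Newsvendor games: a short proof of the nucleolus formula under optimal correlations

Claude

*Autonomous unpublished manuscript*

**Abstract** Outlets with jointly normal demands and common linear holding and penalty costs can save money by sharing one inventory. Burer and Dror gave closed forms for correlations that minimize the shared cost and for the nucleolus of the resulting cost game. They obtained the nucleolus by an induction through a sequence of linear programs and their duals. This paper derives it directly from its definition, using one observation: at optimal correlations, the proposed allocation gives each coalition the same saving as its complement. The proof covers every optimal correlation matrix and both nonnegative and unrestricted allocations. A short derivation of the optimal correlations is included.

**Keywords** Inventory centralization · Risk pooling · Cooperative game theory · Nucleolus

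**Mathematics Subject Classification** 90B05 · 91A12 · 90C22

## 1 Introduction

When several outlets draw on one warehouse, high demand at one of them can be offset by low demand at another. A firm that can influence how demands move together, for instance by timing its promotions, then faces two questions. Which correlations should it aim for, and who should pay the cost that remains?

For normal demands and common linear costs, Eppen (1979) showed that the expected cost of a pooled inventory is proportional to the standard deviation of the pooled demand. Hartman and Dror (2003) posed the choice of correlations as a semidefinite program, whose optimal value follows from Shapiro (1982). The condition for that value to be zero also appears in the theory of joint mixability (Wang et al. 2013; see Koike et al. 2024).

Burer and Dror (2012) answered both questions in closed form. They constructed an optimal correlation matrix of rank at most two, and they studied the nucleolus of Schmeidler (1969) at optimal correlations. Their key result (their Theorem 4.1) says that if one outlet's standard deviation exceeds the sum of all the others, then the nucleolus charges the whole optimized cost to that outlet.

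Their proof is the only one known to us. It solves the first linear program of the nucleolus computation and uses duality to find the constraints that are always tight. It then removes redundant constraints from the second program, identifies the result with the first program of a smaller game, and applies induction. The details are given for unrestricted allocations and without a tie for the smallest standard deviation.

Our first goal is to replace that argument with two paragraphs. We observe that the proposed allocation gives a coalition and its complement equal savings, so that any change which helps one of them hurts the other. Pairing complementary coalitions is an established idea. It underlies the coincidence of the (pre)nucleolus and the Shapley value in the graph games of Deng and Papadimitriou (1994) and the PS games of Kar et al. (2009), and it gives an elementary case of the criterion of Kohlberg (1971). Our contribution is to show that the optimized newsvendor game has this symmetry. None of those results is used in the proof.

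Our second goal is a complete account that needs no outside lemmas. We therefore rederive the optimal correlations, using the Cauchy–Schwarz inequality and the construction of a triangle from its sides. The allocation argument also determines the unrestricted nucleolus when the optimized cost is zero, a case in which Burer and Dror identify only the nonnegative nucleolus.

## 2 The model

The outlets form the set $U=\{1,\dots,n\}$, where $n\ge2$. Their demands are jointly normal, with fixed means, fixed standard deviations
$$\sigma_1\ge\sigma_2\ge\cdots\ge\sigma_n>0,$$
and correlation matrix $R=(\rho_{ij})$. All coalitions face the same linear holding and penalty costs. In suitable units, the expected cost of $S\subseteq U$ is
$$c_R(S)=\Big(\sum_{i,j\in S}\sigma_i\sigma_j\rho_{ij}\Big)^{1/2}.$$

For $q\in\mathbb R^n$ we write $q(S)=\sum_{i\in S}q_i$. We put $e_1=(1,0,\dots,0)^T$ and $v=(1,-1,\dots,-1)^T$, so that
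$$v^T\sigma=\sigma_1-(\sigma_2+\cdots+\sigma_n).$$

### 2.1 Minimizing the cost

Correlation matrices are exactly the Gram matrices of unit vectors. If $\rho_{ij}=u_i^Tu_j$ with $\|u_i\|=1$ for all $i$, then
$$c_R(S)=\Big\|\sum_{i\in S}\sigma_iu_i\Big\|.\tag{1}$$
We call $R$ *optimal* if it minimizes $c_R(U)$, that is, if it solves
$$\min\{\sigma^TR\sigma:\ R\succeq0,\ \rho_{ii}=1\text{ for all }i\}.\tag{2}$$

### 2.2 Sharing the cost

Fix $R$. An allocation $a\in\mathbb R^n$ is *efficient* if $a(U)=c_R(U)$. The *saving* of a coalition $S$ under $a$ is $c_R(S)-a(S)$. An efficient allocation is in the *core* if no saving is negative.

Let $\theta(a)$ list the savings of the nonempty proper coalitions in nondecreasing order. The *nucleolus* is the efficient allocation for which $\theta(a)$ is lexicographically largest. The maximum is taken over all efficient allocations in the *unrestricted* version (also called the prenucleolus), and over those with $a\ge0$ in the *nonnegative* version. The sequence of linear programs used by Burer and Dror is the standard way to compute this maximum.

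## 3 Choosing the correlations

The results of this section are known in substance, and we prove them to keep the paper self-contained. The first is due to Shapiro (1982), whose statement, as quoted by Burer and Dror, asserts uniqueness for $v^T\sigma>0$.

**Theorem 3.1** *If $v^T\sigma\ge0$, then $vv^T$ is the only optimal matrix, and the optimal cost is $v^T\sigma$.*

*Proof* For any correlation matrix $R$, (1) and the Cauchy–Schwarz inequality give
$$c_R(U)\ \ge\ u_1^T\sum_{i=1}^n\sigma_iu_i\ =\ v^T\sigma+\sum_{i=2}^n\sigma_i(1+u_1^Tu_i)\ \ge\ v^T\sigma.$$
Equality requires $u_i=-u_1$ for all $i\ge2$, that is, $R=vv^T$. This matrix has cost $|v^T\sigma|=v^T\sigma$. □

Burer and Dror's nucleolus theorem needs nothing more from this section.

### 3.1 The case $v^T\sigma<0$

Put $m=\sigma(U)/2$. The condition $v^T\sigma<0$ says that every $\sigma_i$ is less than $m$. For a partition of $U$ into sets $S_j$, write $\bar\sigma_j=\sigma(S_j)$. The partition is *balanced* if it has two parts with $\bar\sigma_1=\bar\sigma_2=m$, or three parts with every $\bar\sigma_j<m$. The latter condition is equivalent to the three strict triangle inequalities. This notion and the next two results are Burer and Dror's, as is the cut used in the first proof.

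**Proposition 3.1** *If $v^T\sigma<0$, then a balanced partition exists.*

*Proof* Take the least $k$ with $\sigma_1+\cdots+\sigma_k\ge m$. If equality holds, split $U$ after $k$. Otherwise each of $\{1,\dots,k-1\}$, $\{k\}$ and $\{k+1,\dots,n\}$ has sum less than $m$. None is empty, because the three sums total $2m$. □

For a balanced partition with two parts, let $\bar u_1=1$ and $\bar u_2=-1$. For one with three parts, let
$$\bar\rho_{jk}=\frac{\bar\sigma_l^2-\bar\sigma_j^2-\bar\sigma_k^2}{2\bar\sigma_j\bar\sigma_k}\qquad\text{for }\{j,k,l\}=\{1,2,3\},\tag{3}$$
and let
$$\bar u_1=(1,0)^T,\quad \bar u_2=\Big(\bar\rho_{12},\sqrt{1-\bar\rho_{12}^2}\Big)^T,\quad \bar u_3=\Big(\bar\rho_{13},-\sqrt{1-\bar\rho_{13}^2}\Big)^T.\tag{4}$$

**Theorem 3.2** *Suppose $v^T\sigma<0$, and take any balanced partition, with $p\in\{2,3\}$ parts. The $\bar u_j$ are well-defined unit vectors. Setting $u_i=\bar u_j$ for $i\in S_j$ gives an optimal matrix $R^*=(u_i^Tu_k)$ of rank $p-1$ and cost $0$. If $n=3$, no other matrix is optimal.*

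*Proof* By (1), the cost is $\|\sum_j\bar\sigma_j\bar u_j\|$. For $p=2$ this is zero and the rank is one.

For $p=3$, walk around a nondegenerate triangle with side lengths $\bar\sigma_1,\bar\sigma_2,\bar\sigma_3$. The unit directions $w_j$ of its sides span the plane and satisfy $\sum_j\bar\sigma_jw_j=0$. Taking squared norms in
$$\bar\sigma_jw_j+\bar\sigma_kw_k=-\bar\sigma_lw_l$$
gives $w_j^Tw_k=\bar\rho_{jk}$. Choose orthonormal coordinates with $w_1=(1,0)^T$ and with $w_2$ above the horizontal axis. Then $w_3$ is below that axis, so the $w_j$ are the vectors (4). Hence the cost is zero and the rank is two.

If $n=3$, every optimal matrix satisfies $\sum_i\sigma_iu_i=0$, and the same squaring determines all of its entries. □

The rank can depend on the partition, so it need not be the least possible. For $\sigma=(3,3,2,2)^T$, both $\{1\},\{2\},\{3,4\}$ and $\{1,3\},\{2,4\}$ are balanced.

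## 4 The nucleolus under optimal correlations

The case $v^T\sigma>0$ of the next result contains Theorem 4.1 of Burer and Dror (2012).

**Theorem 4.1** *Let $R^*$ be any optimal solution of (2), and put*
$$a^*=\max\{0,v^T\sigma\}\,e_1.$$
*In the game $c_{R^*}$, the allocation $a^*$ is in the core, and $\theta(a^*)$ is lexicographically larger than $\theta(a)$ for every other efficient $a$. Since $a^*\ge0$, it is both the unrestricted and the nonnegative nucleolus.*

*Proof* Let $s(S)=c_{R^*}(S)-a^*(S)$. We first show that
$$s(S)=s(U\setminus S)\ge0\qquad\text{for all }S\subseteq U.\tag{5}$$
We may assume $1\notin S$. If $v^T\sigma>0$, then $R^*=vv^T$, so the cost of any coalition is the absolute value of the sum of its terms $v_i\sigma_i$. Thus
$$c_{R^*}(S)=\sigma(S),\qquad c_{R^*}(U\setminus S)=v^T\sigma+\sigma(S),$$
and both savings equal $\sigma(S)$. If $v^T\sigma\le0$, then $a^*=0$ and, by Sect. 3, $\sum_{i\in U}\sigma_iu_i=0$. The sums in (1) for $S$ and $U\setminus S$ are then opposite vectors and have the same length. This proves (5). In particular $s(U)=s(\emptyset)=0$, so $a^*$ is efficient and in the core.

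Now let $a=a^*+d$ be efficient, with $d\ne0$. Then $d(U)=0$, and the saving of $S$ under $a$ is $s(S)-d(S)$. Among the coalitions $T$ with $d(T)\ne0$, choose one for which $t=s(T)$ is least. It is nonempty and proper. Replacing $T$ by its complement preserves $s(T)$ and negates $d(T)$, so we may assume $d(T)>0$. In passing from $a^*$ to $a$, every saving below $t$ is unchanged, while the saving of $T$ drops below $t$. Hence, if $\theta(a^*)$ has exactly $r$ entries below $t$, then
$$\theta_j(a)\le\theta_j(a^*)\quad(1\le j\le r),\qquad\theta_{r+1}(a)<t=\theta_{r+1}(a^*).$$
So $\theta(a)$ is lexicographically smaller than $\theta(a^*)$. □

### 4.1 An example

Take $\sigma=(10,3,2)^T$, so that $a^*=(5,0,0)^T$. An efficient allocation has the form $(5-x-y,\,x,\,y)^T$, and its savings fall into three pairs:

| $S$ | Saving of $S$ | $U\setminus S$ | Saving of $U\setminus S$ |
|---|---|---|---|
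| $\{3\}$ | $2-y$ | $\{1,2\}$ | $2+y$ |
| $\{2\}$ | $3-x$ | $\{1,3\}$ | $3+x$ |
| $\{2,3\}$ | $5-x-y$ | $\{1\}$ | $5+x+y$ |

Thus $\theta(a^*)=(2,2,3,3,5,5)$. If $y\ne0$, some saving drops below $2$. If $y=0$ and $x\ne0$, the two savings equal to $2$ remain and a third drops below $3$. Either change makes $\theta$ lexicographically smaller.

### 4.2 Comments on the symmetry

The proof above does not assume that the nucleolus exists or is unique. If one grants these standard facts for the unrestricted nucleolus, as Burer and Dror do, its second paragraph can be shortened further. By (5), the saving of $S$ under $a^*+d$ equals the saving of $U\setminus S$ under $a^*-d$, so
$$\theta(a^*+d)=\theta(a^*-d)\qquad\text{whenever }d(U)=0.$$
A unique maximizer must therefore have $d=0$. This reflection is an instance of the anti-duality of cooperative games (see Oishi et al. 2016).

Identity (5) also gives the Shapley value, which charges each outlet its marginal cost averaged over all orders of arrival. If outlet $i$ is preceded by the set $S$, its marginal cost is $a_i^*+s(S\cup\{i\})-s(S)$. By (5), its marginal cost in the reversed order is $a_i^*+s(S)-s(S\cup\{i\})$. The two always sum to $2a_i^*$, so the Shapley value of $c_{R^*}$ is $a^*$ as well. Constancy of this sum is the property that defines the PS games of Kar et al. (2009).

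## 5 Summary

For normal demands and common linear costs, the least possible pooled cost is $\max\{0,v^T\sigma\}$. At any optimal correlation matrix, charging this amount to the outlet with the largest standard deviation gives complementary coalitions equal savings. That equality identifies the allocation as the nucleolus. The argument uses no linear programming or induction, and it needs no separate treatment of ties or of nonnegative allocations.

Optimality enters only through (5). If the attainable correlations are restricted, (5) can fail, and the argument here does not determine the nucleolus in that setting.
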